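# On Private Synthetic Data for Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately differentially private synthetic data can preserve every convex Lipschitz loss at once. For $n$ arbitrary records in a fixed dimension $d\ge3$, the optimal error is $\Theta((\varepsilon n)^{-2/d})$, with no logarithmic factors. A polynomial-time, purely $\varepsilon$-private algorithm attains this rate, and the lower bound also holds under approximate privacy. Earlier efficient algorithms guarantee only $(\varepsilon n)^{-1/d}$ unless the losses are smooth. Our construction builds on an idea from coresets for support vector machines: by Jensen's inequality, the centroid of a heavy cluster cannot have a large loss. We apply this idea to clusters shaped by optimal transport. As consequences, we obtain optimal anonymous microaggregation for convex losses and the optimal rate for privately releasing all quadratic transport costs.

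## 1 Introduction

Sensitive data sets often cannot be shared with the people who want to learn from them. One remedy is to publish a synthetic data set under differential privacy and let analysts train on it with any solver. The publisher does not know which models they will fit, so the release should preserve a whole class of losses.

Two nonparametric classes have been studied closely. For all Lipschitz functions on $[0,1]^d$, the optimal error is of order $(\varepsilon n)^{-1/d}$ [6, 12]. For functions with two bounded derivatives, the exponent improves to $2/d$ [9]. Many losses in machine learning lie between these classes. The hinge loss, multiclass margin losses and the absolute loss are convex in the data point but have kinks. The $k$-means cost and the dual potentials of quadratic optimal transport are differences of convex functions, and they also have kinks.

Smoothing does not close the gap. Mollifying a kink at width $h$ costs $h$ in bias and creates a second derivative of order $1/h$, which leads back to the exponent $1/d$. We therefore ask: *does convexity alone give the same rate as two bounded derivatives, for every data set?*

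Our starting point is the SVM coreset of Tukan, Baykal, Feldman and Rus [16]. They cluster the data and use Jensen's inequality to bound the loss at each centroid by the average loss of its cluster. Each point then pays for its displacement from the centroid. With Euclidean clusters, this payment is of first order in the cluster diameter. We instead choose the geometry so that each point is itself the centroid of a constant fraction of a soft cluster. The first-order payment then disappears.

### 1.1 Our Contributions

We answer the question affirmatively in every dimension $d\ge3$. Specifically, we give:

1. A polynomial-time $\varepsilon$-private algorithm whose expected error, uniformly over convex Lipschitz losses, is $O((\varepsilon n)^{-2/d})$ on every input.
2. A matching lower bound, valid also for $(\varepsilon,\delta)$-privacy.
3. A clustering theorem. Every weighted point set has a partition into $k$ cells on which every convex Lipschitz function is affine up to average error $O(k^{-2/d})$.
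4. Optimal bounds for anonymous microaggregation and for the private release of transport costs.

## 2 Related Work

Boedihardjo, Strohmer and Vershynin [6] constructed private synthetic data for all Lipschitz queries. He, Vershynin and Zhu [12] attained the rate $(\varepsilon n)^{-1/d}$ efficiently. Wang et al. [18] studied smooth queries, and Ding, He and Zhu [9] obtained the minimax exponent $\min\{1,s/d\}$ for $s$ bounded derivatives under approximate privacy. Our lower bound uses the same smooth obstruction as theirs. The new result is the upper bound.

The net mechanism of Blum, Ligett and Roth [4] also applies to our class. For $d\ge5$, a direct application gives the exponent $2/(d+2)$, with a logarithmic loss and exponential running time. Applying it scale by scale can improve the exponent for large $d$, but leaves the running time exponential. To our knowledge, neither the sharp rate nor an efficient algorithm beating the exponent $1/d$ was known. Ullman [17] treats a different problem, with finitely many losses that are convex in the model parameter.

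Microaggregation replaces groups of records by their centroids. Its effect on second moments is analyzed in [5, 14]. We control all convex Lipschitz functions, in fixed dimension. Without privacy, the exponent $2/d$ is known for the empirical estimation of quadratic transport costs when $d\ge5$ [8, 15].

Several of our tools have earlier sources. The clustering argument of [16] has a precursor for logistic regression in [13]. Our cells are a dual form of the Macbeath regions used in cap coverings [1, 3]. Decomposing a measure by exponential tilts is in the spirit of [11]. Refining cells according to noisy counts is standard in private spatial decompositions [19]. Our anchors are barycentric spanners [2], and hierarchical noise and projection by linear programming both appear in [12].

## 3 Problem Definition

Let $\Omega=[0,1]^d$. A data set is a list $P=(x_1,\dots,x_n)\in\Omega^n$, with empirical measure $\mu_P=\frac1n\sum_i\delta_{x_i}$. The symbols $\lesssim$, $\gtrsim$, $O$ and $\Theta$ hide constants that depend only on $d$. We write $|\cdot|$ for the Euclidean norm of a vector or the size of a finite set, and $\sigma(f)=\int f\,d\sigma$. Throughout, $0<\varepsilon\le1$ and $\varepsilon n\ge1$.

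**Definition 1 (Convex error).** Let $\mathcal F$ be the set of convex $f:\mathbb R^d\to\mathbb R$ with $f(0)=0$ and $|f(x)-f(y)|\le\|x-y\|_1$. For a signed measure $\sigma$ on $\Omega$, put
$$\|\sigma\|_{\mathcal F}=\sup_{f\in\mathcal F}|\sigma(f)|.$$
The error of a probability measure $\nu$ is $\|\nu-\mu_P\|_{\mathcal F}$.

Every convex function on $\Omega$ that is 1-Lipschitz in the $\ell_1$ or Euclidean norm extends, after subtracting a constant, to a member of $\mathcal F$. For binary linear classification, a record can be taken to be the label times the feature vector, rescaled to lie in $\Omega$.

**Definition 2 (Differential privacy).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-private if
$$\Pr[\mathcal A(P)\in E]\le e^\varepsilon\Pr[\mathcal A(P')\in E]+\delta$$
for every event $E$ and all $P,P'$ that differ in one record. It is $\varepsilon$-private if $\delta=0$.

We seek a private algorithm that outputs a probability measure with small expected error on every $P$. We write $\mathrm{Lap}(b)$ for the Laplace distribution of scale $b$. We use the standard facts on the Laplace mechanism, adaptive composition, post-processing and group privacy [10].

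## 4 Method

Algorithm 1 privately partitions a fine grid into cells on which convex functions are nearly affine, on average over the data. It then releases the mass and first moment of each cell.

**Cells.** For a positive integer $R$, let $\Gamma_R=\{0,\dots,R\}^d$. A *potential of radius $R$* is a function
$$G(x)=\max_{u\in\Gamma_R}\big(\langle u,x\rangle-a_u\big),\qquad a_u\in\mathbb R .$$
A sum of potentials is a potential, and the radii add. The *base potential* $G_R^0$ has $a_u=|u|^2/(2R)$.

The convex conjugate $G^*$ is finite exactly on $[0,R]^d$. Define
$$D_G(x,u)=G(x)+G^*(u)-\langle u,x\rangle,\qquad T_G(x)=\{u:D_G(x,u)\le1\}.$$
The function $D_G(x,\cdot)$ is convex and nonnegative, is bounded on $[0,R]^d$, and vanishes exactly on $\partial G(x)$. Hence the *section* $T_G(x)$ is a full-dimensional polytope in $[0,R]^d$. Its *core* $K_G(x)$ is obtained by shrinking it by a factor of two about its centroid. The *weight* of $x$ is
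$$p_G(x)=\operatorname{vol}T_G(x)/R^d .$$

For a finite set $U\subset\Omega$, the procedure $\mathrm{Cluster}(G,U)$ greedily selects a maximal set of centers $c_j\in U$ with pairwise disjoint cores. It assigns each $x\in U$ to a center whose core meets $K_G(x)$. It returns the resulting cells $S_j$ and their weights $p_j=p_G(c_j)$.

**Anchors.** In each cell, choose points of the cell that span a simplex of maximum volume in its affine hull, and call them anchors. By Cramer's rule, every point $x$ of the cell has barycentric coordinates $\lambda_a(x)\in[-1,1]$ with respect to the anchors $a$. The *anchor map* of a partition is the linear map on signed measures defined by
$$\Lambda\delta_x=\sum_a\lambda_a(x)\delta_a .$$

The procedure Expand and the constant $\beta=\beta(d)>0$ come from Lemma 4. The procedure Release comes from Lemma 5.

**Algorithm 1: Convex-Synthetic-Data$(P,\varepsilon)$**

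1. Set $R=\max\{d,\lceil(\varepsilon n)^{2/d}\rceil\}$ and $X=\Gamma_R/R$. Move each record to a nearest point of $X$.
2. Set $G=G_R^0$, $U=X$ and $\mathcal S=\emptyset$.
3. For $t=0,1,\dots$, while $U\neq\emptyset$:
   - Compute $(S_j,p_j)_j=\mathrm{Cluster}(G,U)$, and let $n_j$ be the number of records in $S_j$.
   - Set $\tilde n_j=\max\{0,n_j+Z_j\}$, with independent $Z_j\sim\mathrm{Lap}(2^{t+3}/\varepsilon)$.
   - Call $S_j$ *heavy* if $\beta\tilde n_j>p_j\sum_i\tilde n_i$. Add all other cells to $\mathcal S$.
   - Let $U$ be the union of the heavy cells. If $U\ne\emptyset$, set $G=\mathrm{Expand}(G,\text{heavy cells})$.
4. Let $Y$ be the anchors of $\mathcal S$ and $\Lambda$ its anchor map. Set $\sigma=\sum_i\Lambda\delta_{x_i}$.
5. Compute $\tilde\sigma=\mathrm{Release}(Y,\sigma,\varepsilon/(4d+4))$.
6. Return a probability measure $\nu$ on $X$ that minimizes $\|\nu-\tilde\sigma/n\|_{\mathcal F}$.

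### 4.1 Computational Complexity

For fixed $d$ the algorithm runs in polynomial time, where sampling and arithmetic on Laplace variables have unit cost. The proof of Theorem 1 shows that there are $O(\log(2\varepsilon n))$ rounds. The radius doubles in each round, so every potential has polynomially many pieces.

Sections, cores, volumes and anchors are polytope computations in fixed dimension. Expand and Release also solve transportation linear programs. Their constraint matrices are totally unimodular, so all coefficients $a_u$ can be kept as polynomially bounded multiples of $1/(2R)$.

For Line 6, the restrictions of $\mathcal F$ to $X$ are described by the linear constraints
$$f_0=0,\qquad s_x\in[-1,1]^d,\qquad f_y\ge f_x+\langle s_x,y-x\rangle\quad(x,y\in X).$$
By duality, the minimization is a linear program of polynomial size. Its input can be made rational by rounding $\tilde\sigma$ to multiples of $1/|X|$, which adds only $O(1/n)$ to the error.

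## 5 Analysis

We first define the quantity that the cells control and state the lower bound. We then give four lemmas that lead to the main theorem. All proofs are in Appendix A.

### 5.1 Preliminaries

**Definition 3 (Defect).** For $f\in\mathcal F$ and a finite nonempty set $S\subset\Omega$, let
$$\omega(f,S)=\inf_\ell\ \max_{x\in S}\big(f(x)-\ell(x)\big),$$
where $\ell$ ranges over affine functions with $\ell\le f$ on $\Omega$.

We have $0\le\omega(f,S)\le2d$ and $\omega(0,S)=0$. The map $f\mapsto\omega(f,S)$ is 2-Lipschitz in the supremum norm on $\Omega$. The anchor map preserves integrals of affine functions, so for $x$ in a cell $S$,
$$\|\Lambda\delta_x\|_1\le d+1,\qquad |(\delta_x-\Lambda\delta_x)(f)|\le(d+2)\,\omega(f,S).\tag{1}$$

For two potentials,
$$D_{G+H}(x,u+w)\le D_G(x,u)+D_H(x,w).\tag{2}$$
Equality holds if $u\in\partial G(y)$ and $w\in\partial H(y)$ for a common $y$. This is because $D_G(x,u)=G(x)-G(y)-\langle u,x-y\rangle$ whenever $u\in\partial G(y)$. Taking $w\in\partial H(x)$ in (2) shows that $T_{G+H}(x)$ contains a translate of $T_G(x)$.

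Call $G$ *admissible* if $T_G(x)$ contains a translate of $[0,1]^d$ for every $x\in\Omega$. Adding a potential preserves admissibility.

The base potential satisfies $D_{G_R^0}(x,u)\le|u-Rx|^2/(2R)$ for $u\in\Gamma_R$. If $R\ge d$ and $x\in\Omega$, its section at $x$ therefore contains a lattice cube of side $\lfloor\sqrt{R/d}\rfloor$ containing $Rx$. Thus $G_R^0$ is admissible and
$$p_{G_R^0}(x)\gtrsim R^{-d/2}\qquad(x\in\Omega).\tag{3}$$

### 5.2 Lower Bound for the Error

**Lemma 1.** *Let $d\ge1$ and $\delta\le\varepsilon/30$. For every $(\varepsilon,\delta)$-private algorithm, there is a data set $P$ on which its output $\nu$ satisfies*
$$\mathbb E\|\nu-\mu_P\|_{\mathcal F}\gtrsim(\varepsilon n)^{-\min\{1,2/d\}}.$$

### 5.3 Error Upper Bound

The first lemma contains the centroid argument. It holds for every potential, and the same cells work for all losses.

**Lemma 2.** *If $G$ has radius $R$, the output of $\mathrm{Cluster}(G,U)$ satisfies*
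$$\sum_jp_j\le2^d\qquad\text{and}\qquad\sup_{f\in\mathcal F}\sum_jp_j\,\omega(f,S_j)\lesssim\frac1R.$$

For a known measure, optimal transport supplies a potential whose weights dominate the cell masses up to a constant.

**Lemma 3.** *Let $\rho$ be a finitely supported probability measure on $\Omega$, and let $k\ge1$. The support of $\rho$ has a partition into at most $k$ cells such that*
$$\sup_{f\in\mathcal F}\sum_j\rho(S_j)\,\omega(f,S_j)\lesssim k^{-2/d}.$$

We cannot apply Lemma 3 to the private data. Instead, we raise the weights wherever the noisy counts show that they are too small.

**Lemma 4.** *There is $\beta=\beta(d)>0$ with the following property. Let $G$ be admissible of radius $R$. Let $J$ index a nonempty collection of cells of $\mathrm{Cluster}(G,U)$ with $\sum_{j\in J}p_j\le\beta$. From $G$ and these cells, a procedure Expand computes an admissible potential $G'$ of radius $2R$ such that*
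$$p_{G'}(x)\ge64\,p_j\qquad(j\in J,\ x\in S_j).$$

The weights have bounded sum, so larger weights force fewer cells. Later rounds can therefore tolerate more noise. This is why the privacy budget can be split geometrically without a logarithmic loss.

**Lemma 5.** *Let $d\ge3$, let $Y\subset\Omega$ be finite, and let $\xi>0$. A randomized procedure $\mathrm{Release}(Y,\sigma,\xi)$ maps a signed measure $\sigma$ on $Y$ to a signed measure $\tilde\sigma$ on $Y$ with*
$$\mathbb E\|\tilde\sigma-\sigma\|_{\mathcal F}\lesssim|Y|^{1-2/d}/\xi .$$
*Replacing $\sigma$ by $\sigma'$ changes the probability of any output event by a factor of at most $\exp(\xi\|\sigma-\sigma'\|_1)$.*

**Theorem 1.** *Let $d\ge3$. Algorithm 1 is $\varepsilon$-private and runs in polynomial time for fixed $d$. For every $P\in\Omega^n$, its output satisfies*
$$\mathbb E\|\nu-\mu_P\|_{\mathcal F}\lesssim(\varepsilon n)^{-2/d}.$$
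*Consequently, the minimax error under $(\varepsilon,\delta)$-privacy is $\Theta((\varepsilon n)^{-2/d})$ for every $0\le\delta\le\varepsilon/30$.*

Appendix B treats $d\le2$. Appendix C explains why the shapes of the cells must adapt to the data.

## 6 Results

We give two applications, beginning with microaggregation.

**Theorem 2.** *Let $d\ge3$ and $1\le r\le N$. Any $N$ records in $\Omega$ can be split into groups with sizes in $[r,2r)$, all equal to $r$ if $r$ divides $N$, such that*
$$0\le\frac1N\sum_{i=1}^N\big(f(x_i)-f(\bar x_i)\big)\lesssim(r/N)^{2/d}\qquad\text{for all }f\in\mathcal F.$$
*Here $\bar x_i$ is the centroid of the group of $x_i$. For $r\ge2$, this order is optimal among partitions into groups of size at least $r$.*

The second application concerns clustering and transport. Write $\mathrm{cost}(\mu,Q)=\int\min_{q\in Q}|x-q|^2\,d\mu(x)$, and let $W_2$ be the quadratic Wasserstein distance.

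**Corollary 1.** *For $d\ge3$, there is an $\varepsilon$-private algorithm that outputs exactly $n$ unweighted points whose empirical measure $\nu$ satisfies the bound of Theorem 1 and*
$$\mathbb E\sup_Q|\mathrm{cost}(\nu,Q)-\mathrm{cost}(\mu_P,Q)|\lesssim(\varepsilon n)^{-2/d},$$
$$\mathbb E\sup_\rho|W_2^2(\nu,\rho)-W_2^2(\mu_P,\rho)|\lesssim(\varepsilon n)^{-2/d}.$$
*Here $Q$ ranges over nonempty finite subsets of $\Omega$ of every size, and $\rho$ ranges over probability measures on $\Omega$. The second bound is optimal.*

For comparison, combining $W_2(\nu,\mu_P)\lesssim(\varepsilon n)^{-1/d}$ with the triangle inequality gives only the exponent $1/d$ in these two bounds.

## 7 Conclusion

For private synthetic data in dimension at least three, convex Lipschitz losses have the same minimax rate as losses with two bounded derivatives. The rate is attainable in polynomial time on every data set.

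Two gaps remain. Our constants grow at least exponentially with $d$, and we have not optimized them. In dimension two, our bounds differ by a factor of order $\log^3(2\varepsilon n)$. Our lower bound concerns the whole convex class, and a parametric family fixed in advance can admit a better rate.

## A Proofs of the Results in Sections 5 and 6

### A.1 Proof of Lemma 1

Let $b=\lceil1/\varepsilon\rceil$, so that $b\le\min\{n,2/\varepsilon\}$. Choose an integer $q\ge1$ with $q^db\le n$. Divide $\Omega$ into $q^d$ equal cubes with centers $z_j$, and put $h=1/(2q)$.

Draw independent uniform bits $\theta_j$. For each $j$, place $b$ records at $z_j$ if $\theta_j=1$ and at the origin otherwise. Place all remaining records at the origin. Define
$$\psi_j(x)=\big(1-|x-z_j|^2/h^2\big)_+^2 .$$
These functions are positive on disjoint sets, and $\mu_P(\psi_j)=\theta_jb/n$.

For any signs $s_j$, the function $\psi=\frac{h^2}8\sum_js_j\psi_j$ has a 1-Lipschitz gradient of norm at most one. Thus $|x|^2/4$ and $|x|^2/4+\psi/2$ both agree on $\Omega$ with members of $\mathcal F$. Optimizing the signs gives
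$$\|\nu-\mu_P\|_{\mathcal F}\ge\frac{h^2}{32}\sum_j\big|\nu(\psi_j)-\theta_jb/n\big|.\tag{4}$$

Fix all bits except $\theta_j$, and let $\Pr_0,\Pr_1$ be the output laws for its two values. Let $E=\{\nu(\psi_j)\ge b/(2n)\}$. Group privacy gives
$$\Pr\nolimits_1[E]\le e^{b\varepsilon}\Pr\nolimits_0[E]+be^{b\varepsilon}\delta\le e^2\Pr\nolimits_0[E]+\tfrac12 .$$
Hence $\Pr_0[E]+\Pr_1[E^c]\ge e^{-2}/2$. It follows that
$$\mathbb E\sum_j\big|\nu(\psi_j)-\theta_jb/n\big|\gtrsim q^db/n.\tag{5}$$
By (4), some choice of the bits has expected error $\gtrsim q^{d-2}b/n$. Take $q=\lfloor(n/b)^{1/d}\rfloor$ if $d\ge3$, and $q=1$ otherwise. ∎

### A.2 Proof of Lemma 2

We omit the subscript $G$ when it is clear. The width of the section defines a norm,
$$\|v\|_x=\|v\|_{G,x}=\max_{u,u'\in T(x)}\langle u-u',v\rangle .$$
Put $\kappa=1/(2d+2)$. A convex body $T$ with centroid $z$ satisfies Minkowski's inclusion $-(T-z)\subset d(T-z)$. Consequently,
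$$T-T\subset(d+1)(T-z).\tag{6}$$

**Claim A.**

(a) *If $\|v\|_x\le1$ and $u_0\in\partial G(x)$, then $0\le G(x+v)-G(x)-\langle u_0,v\rangle\le1$. Moreover, $D(x+v,u)\le2D(x,u)+2$ for all $u\in[0,R]^d$.*

(b) *If $u\in K(x)$, then $D(x+v,u)\ge\kappa\|v\|_x-1$ for all $v$.*

(c) *If $K(x)\cap K(y)\ne\emptyset$, then*
$$\|y-x\|_x\le2/\kappa,\qquad\|\cdot\|_x\le(7/\kappa)\|\cdot\|_y,\qquad D(x,u')\le2+2/\kappa\ \text{ for all }u'\in T(y).$$

*Proof.* We use the identities
$$G(x+v)-G(x)=\max_{u}\big(\langle u,v\rangle-D(x,u)\big),\tag{7}$$
$$D(x+v,u)=D(x,u)+G(x+v)-G(x)-\langle u,v\rangle.\tag{8}$$

(a) Let $s=\max\{1,D(x,u)\}$. By convexity, $u_0+(u-u_0)/s\in T(x)$, so $|\langle u-u_0,v\rangle|\le s$. Since $s\le D(x,u)+1$, identity (7) gives the first assertion. Identity (8) then gives $D(x+v,u)\le D(x,u)+1+s$, which implies the second.

(b) By (6), $u+\kappa(T(x)-T(x))\subset T(x)$. Hence some $u'\in T(x)$ has $\langle u'-u,v\rangle=\kappa\|v\|_x$. By (7), $G(x+v)-G(x)\ge\langle u',v\rangle-1$. Substitute this in (8).

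(c) Let $u$ lie in both cores. Since $D(y,u)\le1$, part (b) gives $\|y-x\|_x\le2/\kappa$. By symmetry, $\|y-x\|_y\le2/\kappa$ as well.

If $\|v\|_y\le1$, then $D(y+v,u)\le4$ by (a). Part (b) gives $\|y+v-x\|_x\le5/\kappa$, and so $\|v\|_x\le7/\kappa$.

Finally, for $u'\in T(y)$,
$$D(x,u')=D(y,u')+D(x,u)-D(y,u)+\langle u'-u,y-x\rangle\le2+\|y-x\|_y .$$
This proves the claim. ∎

The cores of the centers are disjoint subsets of $(0,R)^d$, with volumes $2^{-d}p_jR^d$. This gives $\sum_jp_j\le2^d$. To prove the second bound, fix $f\in\mathcal F$.

*Step 1: soft clusters have a small average Jensen gap.* For $u\in(0,R)^d$, let $\pi_u$ be the probability density on $\mathbb R^d$ given by
$$\pi_u(z)\propto e^{\langle u,z\rangle-G(z)}\propto e^{-D(z,u)}.$$
We have $G(z)\ge R\sum_i(z_i)_+-\max_wa_w$. So these densities have exponential tails, locally uniformly in $u$. Let $m_u$ be the mean of $\pi_u$, and put
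$$g(u)=\pi_u(f)-f(m_u)\ge0,\qquad V(u)=\pi_u(\nabla f).$$
The gradient exists almost everywhere, and every coordinate of $V$ lies in $[-1,1]$. Differentiating the density in $u$ and using the convexity of $f$ gives
$$\operatorname{div}V(u)=\int\langle\nabla f(z),z-m_u\rangle\,\pi_u(z)\,dz\ge g(u).$$
Integrate over $[s,R-s]^d$. Each term $\partial_iV_i$ contributes at most $2R^{d-1}$. Letting $s\downarrow0$ yields
$$\int_{(0,R)^d}g(u)\,du\le2dR^{d-1}.\tag{9}$$

*Step 2: each point is the centroid of a constant fraction of a soft cluster.* Let $u\in K(c_j)$ and $y\in S_j$, and let $M=\{v:\|v\|_y\le1\}$. By Claim A(c), $D(y,u)\le2+2/\kappa$. By Claim A(a), $D(\cdot,u)\le6+4/\kappa$ on $y+M$. By Claim A(b) and (c),
$$\int e^{-D(z,u)}dz\le e\int e^{-\kappa\|v\|_{c_j}}dv\le e\int e^{-\kappa^2\|v\|_y/7}dv\lesssim\operatorname{vol}M .$$
Therefore $\pi_u\gtrsim1/\operatorname{vol}M$ on $y+M$.

Let $\ell$ be a supporting affine function of $f$ at $m_u$. Then $f-\ell$ is convex and nonnegative, and $\pi_u(f-\ell)=g(u)$. The set $y+M$ has centroid $y$, so Jensen's inequality gives
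$$(f-\ell)(y)\le\frac1{\operatorname{vol}M}\int_{y+M}(f-\ell)\lesssim g(u).$$
The function $\ell$ does not depend on $y$. Hence $\omega(f,S_j)\lesssim g(u)$ for every $u\in K(c_j)$.

Integrating over the disjoint cores and applying (9) gives $R^d\sum_jp_j\,\omega(f,S_j)\lesssim R^{d-1}$. ∎

### A.3 Proof of Lemma 3

**Claim B.** *Let $G$ be admissible of radius $R$, and let $\rho$ be a finitely supported probability measure on $\Omega$. One transportation linear program yields a potential $H$ of radius $R$ such that $G'=G+H$ satisfies*
$$\rho\big\{y:\ D_{G'}(x,u)\le s\text{ for all }u\in\partial G'(y)\big\}\le(2s+2)^d\,p_{G'}(x)$$
*for all $x\in\Omega$ and $s\ge0$.*

*Proof.* Let $\gamma$ maximize $\sum\gamma(y,w)\langle y,w\rangle$ over couplings of $\rho$ with the uniform measure on $\Gamma_R$. Linear programming duality gives numbers $b_y,a_w$ with $b_y+a_w\ge\langle y,w\rangle$, and with equality whenever $\gamma(y,w)>0$. Put
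$$H(z)=\max_{w\in\Gamma_R}\big(\langle w,z\rangle-a_w\big).$$
Then $\gamma(y,w)>0$ implies $w\in\partial H(y)$.

Let $A$ be the set in the claim, and let $W$ be the set of lattice points coupled with some point of $A$. Then $|W|\ge R^d\rho(A)$.

If $w$ is coupled with $y\in A$, choose any $u\in\partial G(y)$. The equality case of (2) gives $D_H(x,w)\le D_{G'}(x,u+w)\le s$. A second use of (2) shows that
$$W+T_G(x)\subset\{u:D_{G'}(x,u)\le s+1\}.$$
By admissibility, the left side contains $|W|$ unit cubes with disjoint interiors. By convexity, the right side lies in the dilation of $T_{G'}(x)$ by the factor $s+1$ about a point of $\partial G'(x)$. Thus $|W|\le(s+1)^d(2R)^dp_{G'}(x)$. ∎

Take $R\ge d$, apply Claim B to $G_R^0$ and $\rho$, and run $\mathrm{Cluster}(G',\operatorname{supp}\rho)$.

Since $\partial G'(y)\subset T_{G'}(y)$, Claim A(c) shows that $S_j$ is contained in the set of Claim B with $x=c_j$ and $s=2+2/\kappa$. Hence $\rho(S_j)\lesssim p_j$. Lemma 2 now gives
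$$\sup_{f\in\mathcal F}\sum_j\rho(S_j)\,\omega(f,S_j)\lesssim1/R .$$

Each section of $G'$ contains a translate of the corresponding section of $G_R^0$. By (3), $p_j\gtrsim R^{-d/2}$. So there are at most $C_1R^{d/2}$ cells, for some $C_1=C_1(d)$.

Choose $R=\lfloor(k/C_1)^{2/d}\rfloor$. If this is less than $d$, then $k\lesssim1$ and a single cell suffices. ∎

### A.4 Proof of Lemma 4

Let $\eta>0$ be a constant to be chosen. For each $j\in J$, take a maximal subset $Y_j\subset S_j$ that is $\eta$-separated in the norm $\|\cdot\|_{G,c_j}$. By Claim A(c) and a volume comparison,
$$|Y_j|\le N_\eta:=\big(1+4/(\kappa\eta)\big)^d .$$
Let $\rho$ be the probability measure that gives each point of $Y_j$ mass proportional to $p_j$. Each such point has mass at least $p_j/(\beta N_\eta)$. Expand returns the potential $G'=G+H$ of Claim B. It is admissible and has radius $2R$.

Fix $x\in S_j$. Choose $y\in Y_j$ with $\|y-x\|_{G,c_j}\le\eta$, and put $v=y-x$. By Claim A(c), $\|v\|_{G,x}\le7\eta/\kappa$.

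*Case 1: $\|v\|_{G',x}>1/2$.* Consider the symmetric bodies
$$\Delta=T_G(x)-T_G(x)\ \subset\ \Delta'=T_{G'}(x)-T_{G'}(x).$$
Their support functions are $\|\cdot\|_{G,x}$ and $\|\cdot\|_{G',x}$.

Let $a$ be the $(d-1)$-dimensional volume of $\Delta\cap v^\perp$. By Brunn's theorem, this central slice is the largest slice parallel to $v^\perp$. So $\operatorname{vol}\Delta\le2a\|v\|_{G,x}/|v|$. The body $\Delta'$ contains a double cone over this slice, of volume $2a\|v\|_{G',x}/(d|v|)$. Hence
$$\operatorname{vol}\Delta'\ge\frac{\kappa}{14d\eta}\operatorname{vol}\Delta .$$

By (6), $\operatorname{vol}\Delta'\lesssim\operatorname{vol}T_{G'}(x)$. By the norm comparison in Claim A(c), $\operatorname{vol}\Delta\gtrsim\operatorname{vol}T_G(c_j)$. Thus $p_{G'}(x)\gtrsim p_j/\eta$, with a constant independent of $\eta$. Fix $\eta=\eta(d)$ small enough that $p_{G'}(x)\ge64p_j$.

*Case 2: $\|v\|_{G',x}\le1/2$.* For $u\in\partial G'(y)$ we have $\langle u,v\rangle\le G'(y+v)-G'(y)$. Therefore
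$$D_{G'}(x,u)=G'(x)-G'(y)+\langle u,v\rangle\le G'(x)-2G'(x+v)+G'(x+2v)\le1 .$$
The last step applies Claim A(a) to $G'$ with the vectors $v$ and $2v$. Claim B with $s=1$ now gives
$$p_{G'}(x)\ge4^{-d}\rho(\{y\})\ge\frac{p_j}{4^d\beta N_\eta}.$$
Setting $\beta=1/(64\cdot4^dN_\eta)$ completes the proof. ∎

### A.5 Proof of Lemma 5

**Claim C.** *Let $d\ge3$ and $1\le m\le k$. Let $S_1,\dots,S_m$ be finite nonempty subsets of $\Omega$, possibly repeated, with $\sup_{f\in\mathcal F}\sum_j\omega(f,S_j)\lesssim k^{1-2/d}$. For independent $Z_j\sim\mathrm{Lap}(b)$,*
$$\mathbb E\sup_{f\in\mathcal F}\sum_j|Z_j|\,\omega(f,S_j)\lesssim b\,k^{1-2/d}.$$

*Proof.* By scaling, assume $b=1$. Put $L=k^{1-2/d}$, $\zeta_j=|Z_j|-1$ and $r(f)=(\omega(f,S_j))_j$. Since $\|r(f)\|_1\lesssim L$, it suffices to bound $\mathbb E\sup_f\langle\zeta,r(f)\rangle$.

We use two standard results. First, by Bronshtein's theorem [7], $\mathcal F$ has an $\eta$-net in the supremum norm on $\Omega$ whose cardinality has logarithm $O(\eta^{-d/2})$. Second, Bernstein's inequality gives, for every finite $A\subset\mathbb R^m$,
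$$\mathbb E\max_{a\in A}\langle\zeta,a\rangle\lesssim\max_{a\in A}\|a\|_2\sqrt{\log|A|}+\max_{a\in A}\|a\|_\infty\log|A| .$$

For each $l\ge0$, fix a $d2^{-l}$-net contained in $\mathcal F$, using $\{0\}$ for $l=0$. Let $f_l$ be a nearest point to $f$ in the $l$-th net. The vector $a=r(f_l)-r(f_{l-1})$ takes at most $\exp(O(2^{ld/2}))$ values, and
$$\|a\|_\infty\lesssim2^{-l},\qquad\|a\|_2^2\le\|a\|_1\|a\|_\infty\lesssim2^{-l}L .$$
Level $l$ therefore contributes
$$O\Big(\sqrt{L\,2^{l(d/2-1)}}+2^{l(d/2-1)}\Big).$$
Stop at $l^*=\lceil(2/d)\log_2k\rceil$. Since $d>2$, the contributions grow geometrically and sum to $O(L)$. The remainder $r(f)-r(f_{l^*})$ contributes $O(2^{-l^*}\mathbb E\|\zeta\|_1)=O(L)$. ∎

We define Release recursively. Let $B=(4d+4)^3$.

If $|Y|<(d+1)B$, add independent $\mathrm{Lap}(1/\xi)$ noise to each coordinate of $\sigma$. This meets both requirements.

Otherwise, apply Lemma 3 to the uniform measure on $Y$, with at most $\lfloor|Y|/((d+1)B)\rfloor$ cells. Let $Y'$ be their anchors and $\Lambda$ their anchor map, so that $|Y'|\le|Y|/B$. Draw $Z$ with independent $\mathrm{Lap}(2/\xi)$ coordinates, and return
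$$\tilde\sigma=(I-\Lambda)(\sigma+Z)+\mathrm{Release}\big(Y',\Lambda\sigma,\xi/(2d+2)\big).$$

By (1), $\Lambda$ increases $\ell_1$ distances by a factor of at most $d+1$. By induction, each of the two terms has privacy loss at most $\xi\|\sigma-\sigma'\|_1/2$.

The error $\tilde\sigma-\sigma$ equals $(I-\Lambda)Z$ plus the error of the recursive call. Let $S(y)$ be the cell containing $y$. By (1),
$$\big|\big((I-\Lambda)Z\big)(f)\big|\le(d+2)\sum_{y\in Y}|Z_y|\,\omega(f,S(y)).$$
Lemma 3 gives $\sum_y\omega(f,S(y))\lesssim|Y|^{1-2/d}$. So Claim C yields $\mathbb E\|(I-\Lambda)Z\|_{\mathcal F}\lesssim|Y|^{1-2/d}/\xi$.

At recursion depth $l$, the set has at most $|Y|/B^l$ points and the parameter is $\xi/(2d+2)^l$. Since $B^{1-2/d}\ge4d+4$, this depth contributes $O(2^{-l}|Y|^{1-2/d}/\xi)$. Summing over $l$ proves the lemma. ∎

### A.6 Proof of Theorem 1

*Number of cells.* Let $G_t$ and $U_t$ be the values of $G$ and $U$ at the start of round $t$. The potential $G_t$ has radius $2^tR$.

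By definition, the heavy cells have total weight at most $\beta$, whatever the noise. Hence Lemma 4 always applies. Together with (3), it gives a constant $C_2=C_2(d)$ such that
$$p_{G_t}(x)\ge2^d/k_t\quad(x\in U_t),\qquad\text{where }k_t=C_2\,\varepsilon n/64^t .$$
By Lemma 2, round $t$ has at most $k_t$ cells. The loop therefore ends after $O(\log(2\varepsilon n))$ rounds. At that point $\mathcal S$ is a partition of $X$, and $|Y|\lesssim\varepsilon n$. The running time follows from Section 4.1.

*Privacy.* The cells in round $t$ depend only on earlier noisy counts. Replacing one record changes their count vector by at most two in $\ell_1$. So round $t$ is $(\varepsilon2^{-t-2})$-private, and the whole loop is $(\varepsilon/2)$-private.

Given $\mathcal S$, replacing one record changes $\sigma$ by at most $2d+2$ in $\ell_1$. By Lemma 5, Line 5 is $(\varepsilon/2)$-private. Line 6 is post-processing.

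*Error of the partition.* Put $\alpha=(\varepsilon n)^{-2/d}$. Condition on the rounds before $t$, and suppose that round $t$ is executed. Every cell that is not heavy satisfies
$$n_j\le\tilde n_j+|Z_j|\le\frac{p_j}\beta\sum_i\tilde n_i+|Z_j| .\tag{10}$$
We bound the contributions of the two terms to $\mathbb E\sup_f\sum_jn_j\,\omega(f,S_j)$, where the sum runs over these cells.

For the first term,
$$\mathbb E\sum_i\tilde n_i\le n+k_t2^{t+3}/\varepsilon\lesssim n .$$
By Lemma 2, its contribution is $O(n/(2^tR))=O(2^{-t}n\alpha)$.

For the second term, the lower bound on the weights and Lemma 2 give
$$\sup_f\sum_j\omega(f,S_j)\lesssim k_t/R\lesssim k_t^{1-2/d},$$
because $k_t^{2/d}\lesssim R$. By Claim C and $1-2/d\ge1/3$, its contribution is
$$O\big(2^tk_t^{1-2/d}/\varepsilon\big)=O\big(2^t\,64^{-t/3}\,n\alpha\big)=O(2^{-t}n\alpha).$$

Let $\bar\mu$ be the empirical measure of the rounded records. Summing over rounds and using (1), we obtain $\mathbb E\|\sigma/n-\bar\mu\|_{\mathcal F}\lesssim\alpha$.

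*Total error.* Since $|Y|\lesssim\varepsilon n$, Lemma 5 gives
$$\mathbb E\|\tilde\sigma/n-\sigma/n\|_{\mathcal F}\lesssim\frac{(\varepsilon n)^{1-2/d}}{\varepsilon n}=\alpha .$$
The measure $\bar\mu$ is feasible in Line 6, so $\|\nu-\bar\mu\|_{\mathcal F}\le2\|\tilde\sigma/n-\bar\mu\|_{\mathcal F}$. Finally, $\|\bar\mu-\mu_P\|_{\mathcal F}\le d/R\lesssim\alpha$. This proves the upper bound, and Lemma 1 gives the matching lower bound. ∎

### A.7 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Nonnegativity is Jensen's inequality. Consider a group contained in a cell $S$, with centroid $\bar x$. For every affine $\ell\le f$ on $\Omega$, the value $f(\bar x)$ is at least the average of $\ell$ over the group. So the average of $f(x_i)-f(\bar x)$ over the group is at most $\omega(f,S)$.

Suppose that $N'\ge2r$ records remain ungrouped. Apply Lemma 3 to their empirical measure with $k=\lfloor N'/(2r)\rfloor$. Form as many groups of size $r$ as possible inside each cell. These groups contribute $O(N'^{\,1-2/d}r^{2/d})$ to the unnormalized sum, and at most $N'/2$ records remain.

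Repeat this step. Since $d>2$, the contributions sum to $O(N^{1-2/d}r^{2/d})$.

When fewer than $2r$ records remain, make them one group if there are at least $r$. Otherwise add them to an existing group. The affected group contributes $O(r)$, which is within the bound.

For optimality, take $N$ points of a grid with spacing $\Theta(N^{-1/d})$, and let $f(x)=|x|^2/2$ on $\Omega$. By a volume comparison, any group of at least $r\ge2$ of these points has mean squared distance $\gtrsim(r/N)^{2/d}$ from its centroid. ∎

*Proof of Corollary 1.* Round the output of Algorithm 1 to a probability measure whose masses are multiples of $1/N$, where $N=n|X|$. This costs $O(1/n)$. Apply Theorem 2 with $r=|X|$ and output the $n$ centroids. This costs a further $O(n^{-2/d})$. Both steps are post-processing.

For a nonempty set $Q\subset\Omega$ and a bounded function $b$ on $Q$,
$$\inf_{q\in Q}\big(|x-q|^2-b(q)\big)=|x|^2-2\sup_{q\in Q}\Big(\langle x,q\rangle-\tfrac12|q|^2+\tfrac12b(q)\Big).$$
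On $\Omega$, this is a constant plus twice a difference of two members of $\mathcal F$. Its integrals against $\nu$ and $\mu_P$ therefore differ by at most $4\|\nu-\mu_P\|_{\mathcal F}$. Taking $b=0$ gives the first bound.

The second bound follows from Kantorovich duality, which states that
$$W_2^2(\mu,\rho)=\sup_{b\in C(\Omega)}\Big\{\rho(b)+\int\inf_{q\in\Omega}\big(|x-q|^2-b(q)\big)\,d\mu(x)\Big\}.$$

For optimality, use the data sets of Section A.1 and take $\rho=\mu_P$. The functions $\sum_js_j\psi_j$ are $O(1/h)$-Lipschitz, so (5) gives $\mathbb EW_1(\nu,\mu_P)\gtrsim h\gtrsim(\varepsilon n)^{-1/d}$. Then $\mathbb EW_2^2\ge(\mathbb EW_1)^2\gtrsim(\varepsilon n)^{-2/d}$. ∎

## B Extension to Dimensions One and Two

In these dimensions, fixed dyadic grids suffice.

**Proposition 1.** *There is an $\varepsilon$-private algorithm with expected error $O(1/(\varepsilon n))$ for $d=1$ and $O(\log^3(2\varepsilon n)/(\varepsilon n))$ for $d=2$.*

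By Lemma 1, the first bound is optimal and the second is optimal up to the logarithmic factor.

*Proof.* Let $X_l$ be the grid of spacing $2^{-l}$ in $\Omega$, for $0\le l\le l^*=\lceil\log_2(\varepsilon n)\rceil$. For $l\ge1$, define a map $\Lambda_l$ from signed measures on $X_l$ to signed measures on $X_{l-1}$. For each axis in turn, it splits the mass at every point with an odd index along that axis equally between its two neighbors. This map does not increase $\ell_1$ distances. Set $\Lambda_0=0$.

Let $\sigma_{l^*}$ be the count vector of the records rounded to $X_{l^*}$, and let $\sigma_{l-1}=\Lambda_l\sigma_l$. Compute
$$\tilde\sigma=\sum_{l=0}^{l^*}(I-\Lambda_l)(\sigma_l+Z_l)=\sigma_{l^*}+\sum_{l=0}^{l^*}(I-\Lambda_l)Z_l ,$$
where $Z_l$ has independent $\mathrm{Lap}(2/\varepsilon_l)$ coordinates. This is $\varepsilon$-private if $\sum_l\varepsilon_l\le\varepsilon$.

Along a grid line, the second differences of $f\in\mathcal F$ are nonnegative and sum to at most $2^{1-l}$. There are $O(2^{l(d-1)})$ such lines. For $l\ge1$, each $(\delta_y-\Lambda_l\delta_y)(f)$ is a bounded combination of second differences at $y$ and its neighbors. Hence
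$$\sum_{y\in X_l}|(\delta_y-\Lambda_l\delta_y)(f)|\lesssim2^{l(d-2)},$$
and this bound is trivial for $l=0$. Since $\mathbb E\|Z_l\|_\infty\lesssim(l+1)/\varepsilon_l$,
$$\mathbb E\|\tilde\sigma-\sigma_{l^*}\|_{\mathcal F}\lesssim\sum_l2^{l(d-2)}(l+1)/\varepsilon_l .$$
Take $\varepsilon_l=\varepsilon/(2(l+1)^2)$ for $d=1$ and $\varepsilon_l=\varepsilon/(l^*+1)$ for $d=2$. Then project as in Line 6 of Algorithm 1. The initial rounding costs $O(1/(\varepsilon n))$. ∎

## C Why the Cells Must Adapt

Any partition of $\Omega$ into $k$ cells has a cell of diameter $\gtrsim k^{-1/d}$. If the partition is fixed in advance, put half of the records at each of two distant points of that cell. A function with a kink midway between them has Jensen gap $\gtrsim k^{-1/d}$. So the cells must depend on the data.

Their shapes matter as well. Spread the data evenly over two parallel hyperplanes at distance $h$. They can be covered by $k=\Theta(h^{-(d-1)})$ cubes that straddle both. A kink between the hyperplanes then has Jensen gap of order $h=\Theta(k^{-1/(d-1)})$. For $d\ge3$, this is much larger than $k^{-2/d}$.

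Flat cells that separate the hyperplanes remove this gap, although they improve the $k$-means cost by only a constant factor. Optimal transport produces such cells. Its potential changes slope rapidly across any thin region that carries substantial mass, which makes the cells thin in that direction.
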